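# Minimum cost paths with relays in near-linear time: optimal cost with a (1+ε) slack in the weight bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *minimum cost path problem with relays* (MCPPR), relays must be bought along a path so that no stretch between two of them has weight above $W$. The problem is NP-hard, and the running time of the labeling algorithm of Laporte and Pascoal is proportional to $W$. We give a deterministic labeling algorithm for directed networks with $n$ nodes, $m$ arcs, non-negative weights and integer costs in $[0,C]$. In $\mathcal O(m\varepsilon^{-3}\log^3(nC/\varepsilon))$ time it finds a path that costs no more than the optimum and has weight at most $(1+\varepsilon)W$ between consecutive relays. To our knowledge, the best previous bound for this guarantee was of order $mn$. The method extends to any fixed number of independently replenished resources. It also handles partial refills of at least an $\varepsilon$ fraction of the capacity, which are then relaxed by the same factor $1+\varepsilon$. With the same slack, it approximates the trade-off between path cost and relay cost in near-linear time. For undirected networks with integer weights, it yields a near-linear $(1+\varepsilon)$-approximation of the cost that respects $W$ exactly.

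*Keywords:* Relays; Resource constrained shortest paths; Replenishment; Labeling algorithms; Approximation schemes

## 1. Introduction

This paper shows that the *minimum cost path problem with relays* (MCPPR) can be solved at optimal cost in near-linear time, provided that its weight bound may be exceeded by an arbitrarily small fixed percentage. The problem is posed on a directed network $(\mathcal N,\mathcal A)$ with $n$ nodes and $m$ arcs, $n-1\le m\le n^2$, an origin $s$ and a destination $t$. Each arc $a$ has a cost $c_a$ and a weight $w_a\ge0$. A relay can be located at a node $v$ at cost $r_v$, with $r_s=r_t=0$. All costs are integers in $[0,C]$, where $C\ge1$. Paths may repeat nodes.

The relays of a path divide it into *segments*. Given $W>0$ and $0<\varepsilon\le1$, the path is *feasible* if every segment has weight at most $W$, and *$\varepsilon$-feasible* if every segment has weight at most $(1+\varepsilon)W$. For example, let $W=10$ and let the arcs of $\langle1,2,3,4\rangle$ have weights 4, 7 and 5. With relays at nodes 2 and 3 this path is feasible. With a relay at node 3 only, it is $0.1$-feasible but not feasible.

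We write $c(p)$ for the total arc cost of a path $p$, $r(p)$ for its total relay cost, and $w(p)$ for its total weight. The MCPPR asks for a feasible path from $s$ to $t$ that minimizes $f(p)=c(p)+r(p)$, and the optimal value is denoted by $f^*$. In the *bicriteria* version (BMCPPR), $c$ and $r$ are separate objectives.

When relays are prohibitively expensive, the MCPPR becomes the weight constrained shortest path problem, which is NP-hard. A polynomial algorithm must therefore relax the cost or the weight, unless P = NP. We obtain the following deterministic results.

1. An $\varepsilon$-feasible path with $f(p)\le f^*$ can be found in $\mathcal O(m\varepsilon^{-3}\log^3(nC/\varepsilon))$ time, for all destinations at once (Corollary 1). The bound depends neither on $W$ nor on the number of relays used.
2. Optimal cost is also attained in near-linear time for any fixed number of resources with integer weights, each replenished independently of the others. Refills may be partial if each amounts to at least an $\varepsilon$ fraction of the capacity. Capacities and refills are then relaxed by the factor $1+\varepsilon$ (Theorems 1 and 2).
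3. For the BMCPPR, $\mathcal O(m\varepsilon^{-6}\log^6(nC/\varepsilon))$ time suffices to find a small set of $\varepsilon$-feasible paths that matches every efficient path with no loss in $c$ and within a factor $1+\varepsilon$ in $r$ (Corollary 2).
4. In undirected networks with integer weights, a feasible path with $f(p)\le(1+\varepsilon)f^*$ can be found in $\mathcal O(m\varepsilon^{-4}\log^4(nCW/\varepsilon))$ time (Theorem 3). A near-linear algorithm of this kind for directed networks would compute the diameter of dense weighted digraphs in near-quadratic time (Proposition 3).

Arithmetic operations, including rounding down, are counted at unit cost. When the weights are integers, the numbers handled have $\mathcal O(\log(nCW/\varepsilon))$ bits.

The MCPPR comes from telecommunication network design [5]. Laporte and Pascoal [10] solve it exactly in $\mathcal O(Wm+Wn\log(\max\{W,n\}))$ time for integer weights, and they introduce the BMCPPR. Smith, Boland and Waterer [16] develop exact methods for a model with replenishment arcs. Merting, Schwan and Strehler [13] give a fully polynomial approximation scheme for electric vehicle routing with recharging nodes.

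Faster approximation has been studied mainly without relays. The classical schemes [6,9,11] take at least order $mn$ time. Bernstein [4] obtained an almost linear bound for undirected networks, and Ashvinkumar, Bernstein and Karczmarz [3] broke the $mn$ bound for directed ones. Recently Ashvinkumar [2] reached near-linear time for directed networks, with a factor $\varepsilon^{-9}$, and extended the result to a fixed number of resources. These three results approximate both the cost and the weight, and they do not allow replenishment.

Relays can be handled by computing the best segment between every pair of nodes and then solving a shortest path problem. With the randomized all-pairs algorithm of [3], this gives the guarantee of item 1 in $\tilde{\mathcal O}(mn/\varepsilon+n^2/\varepsilon^2)$ time, which is the best earlier bound known to us. Running the algorithm of [2] from every node also costs a factor $n$, and its error in the cost remains. Górkiewicz and Karczmarz [7] maintain approximate distances from a growing set of sources in near-linear time. This settles approximate feasibility with relays at prescribed nodes, but it does not account for costs.

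Our algorithm keeps the label matrix of [10], with a polylogarithmic number of entries per node for fixed $\varepsilon$. Labels of similar weight are compared by a Lagrangian key, as in [8], and the multiplier varies along the path in the manner of multiplicative weights [1]. This prevents errors from accumulating within a segment.

Relays cause a further difficulty. They make the entries of the matrix depend on each other cyclically, so that an entry could be improved again after every new relay. We resolve this by selecting labels in order of rounded cost, as in [14], but with a rounding step that follows the multiplier, and by charging an artificial toll for each backward move. Each entry is then scanned at most twice. The tolls are paid out of cost savings that the multipliers certify, which is why the cost remains optimal however many relays are used.

Section 2 presents and analyzes the algorithm. Section 3 extends it to several resources and applies it to the BMCPPR. Section 4 examines what is possible when $W$ may not be exceeded, and Section 5 concludes.

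## 2. The minimum cost path problem with relays

It is convenient to treat a more general problem, in which loops and parallel arcs are allowed and relays are represented by arcs. Each arc has an integer cost in $[0,C]$ and a weight that is either non-negative or at most $-\varepsilon W$. An arc of negative weight is a *refill*, and $-w_a$ is its *amount*. The *loads* of a path with arcs $a_1,a_2,\dots$ are
$$y_0=0,\qquad y_i=\max\{0,\,y_{i-1}+w_{a_i}\}.$$
The path is feasible if no load exceeds $W$. Let $\bar w_a=(1+\varepsilon)w_a$ if $a$ is a refill, and $\bar w_a=w_a$ otherwise. The *relaxed loads* are defined in the same way from $\bar w$, and the path is $\varepsilon$-feasible if none of them exceeds $(1+\varepsilon)W$.

A relay at $v$ is a loop at $v$ of cost $r_v$ and weight $-W$. With this representation both notions of feasibility agree with those of Section 1.

### 2.1. The labeling algorithm

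Decreasing $\varepsilon$ by a factor of at most 2, we may assume that $1/\varepsilon$ is an integer. The algorithm is given a bound $\ell\ge 1$ on the number of arcs of the paths with which it must compete. Define
$$K=\frac{512}{\varepsilon},\qquad L=\big\lceil\log_2\big((2\ell C+1)(\ell+1)\big)\big\rceil,\qquad \theta=\frac1{4K^2(\ell+1)}, \tag{1}$$
and multiply all weights by a common factor so that $W=K^2L$. The weights are not rounded. Let $\theta_h=2^h\theta$ and $\Delta_h=6K\theta_h$.

A *price* is a pair of integers $(h,j)$ with $0\le h\le L+1$ and $K\le j\le6K$. Its *value* is $\lambda=j\theta_h$, its *gear* is $h$, and its *period* is $\Delta_h$. Note that $\lambda\le\Delta_h$. A price $(h',j')$ of value $\lambda'$ is a *neighbor* of $(h,j)$ if $|h'-h|\le1$ and $|\lambda'-\lambda|\le21\theta_h$. Every price has $\mathcal O(1)$ neighbors, including itself.

A label represents a path starting at $s$. It has the form $l=[g,x,h,j,\beta,\xi]$, where

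- $g$ is the cost of the path plus the tolls defined below,
- $x$ is the relaxed load at the end of the path,
- $(h,j)$ is a price, of value $\lambda$,
- $\beta$ is the last node of the path, and
- $\xi$ points to the preceding label and arc.

The *class*, the *key* and the *time* of $l$ are
$$z=(h,\lfloor x\rfloor,-j),\qquad \kappa=g+\lambda\,(x-\lfloor x\rfloor),\qquad T=\Delta_h\big(\lfloor g/\Delta_h\rfloor+1\big).$$
Thus $T$ is the least multiple of the period that is strictly greater than $g$. The *rank* of $l$ is $(T,z,\kappa)$. Classes and ranks are ordered lexicographically.

Given an arc $a=(\beta,v)$ and a neighbor $(h',j')$ of $(h,j)$, the corresponding *extension* of $l$ is the label at $v$ with price $(h',j')$ and
$$x'=\max\{0,\,x+\bar w_a\},\qquad g'=g+c_a+\begin{cases}\Delta_h&\text{if $a$ is a refill or $z'<z$,}\\0&\text{otherwise,}\end{cases}$$
where $z'=(h',\lfloor x'\rfloor,-j')$. The term $\Delta_h$ is the *toll*.

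Algorithm 1 keeps a set $X$ of pending labels and a matrix $M$ with one entry for each class and node.

**Algorithm 1.** *Determination of $\varepsilon$-feasible paths of at most optimal cost*

```
1   M[z,v] ← ∞, for every class z and node v
2   X ← { [0, 0, 0, 2K, s, –] }
3   While X ≠ ∅ Do
4      l ← label of least rank in X;  X ← X − {l}
5      If κ(l) < M[z(l), β(l)] Then                        (l is scanned)
6         M[z(l), β(l)] ← κ(l)
7         Forall arcs a leaving β(l) and neighbors of the price of l Do
8            l′ ← the corresponding extension of l
9            If x(l′) ≤ (1+ε)W Then X ← X ∪ {l′}
10        EndFor
11     EndIf
12  EndWhile
13  Return the scanned labels
```

Every returned label represents an $\varepsilon$-feasible path of cost at most $g$. We first bound the work.

**Proposition 1.** *Algorithm 1 scans at most two labels for each class and node.*

**Proof.** We claim that an extension $l'$ never has a smaller rank than the label $l$ from which it is obtained. If a toll is paid, then
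$$T'>g'\ge g+\Delta_h\ge T.$$
Otherwise $z'\ge z$, and so $h'\ge h$. Then $\Delta_{h'}$ is a multiple of $\Delta_h$, and $g'\ge g$ gives $T'\ge T$. If moreover $z'=z$, then $\kappa'\ge\kappa$, because the arc is not a refill and thus $x'\ge x$. This proves the claim, and it follows that labels leave $X$ in non-decreasing order of rank.

Now fix a class and a node. The labels scanned there have strictly decreasing keys, and hence strictly increasing times. If the first has time $T$, its key is less than $T+\Delta_h$. Every later one satisfies $g\le\kappa<T+\Delta_h$, so its time is at most $T+\Delta_h$. All these times are multiples of $\Delta_h$, so there are at most two. □

### 2.2. Optimality of the cost

The proof of optimality follows a feasible path $p$ through the matrix. At any node, the label that follows $p$ may be displaced by one of the same class and no greater key. If the latter is heavier by $\delta$, it is cheaper by at least $\lambda\delta$. We choose prices so that $\lambda$ stays close to $1/K$ times the saving accumulated so far. A net weight increase of $D$ then multiplies the saving by about $e^{D/K}$. The saving thus stays positive, which keeps the cost optimal. It also cannot exceed the cost of $p$, which keeps $D$ small.

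**Proposition 2.** *Let $p$ be a feasible path from $s$ with at most $\ell$ arcs and final load $y$. Then Algorithm 1 scans a label at the last node of $p$ with $g\le c(p)+1/2$ and $x\le y+\varepsilon W$.*

**Proof.** Let $a_1,a_2,\dots$ be the arcs of $p$, let $p_i$ be its prefix with $i$ arcs, and let $y_i$ be the final load of $p_i$. We construct labels $l'_i$ and $l_i$ at the last node of $p_i$ by induction. Here $l'_0$ is the initial label, and $l'_i$ is an extension of $l_{i-1}$ along $a_i$, with a price specified in Step 1. Steps 2 to 4 show that $l'_i$ is indeed inserted in $X$.

Since $l'_i$ eventually leaves $X$, some scanned label with the same class and node has no greater key. We take it as $l_i$. Let $\delta_i=x_i-x'_i$, and let $\lambda_i$ be the value of the common price of the two labels. Then
$$g_i\le g'_i-\lambda_i\delta_i. \tag{2}$$

*Step 1: phases and prices.* The indices are divided into consecutive *phases*, the first of which is opened by index 0. If the current phase was opened by $i_0$, then index $i>i_0$ opens a new one when at least one of the following holds:

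(i) $a_i$ is a refill;

(ii) $\lfloor x'_i\rfloor>\lfloor x_{i-1}\rfloor$;

(iii) the arcs $a_{i_0+1},\dots,a_i$ have total weight at least 1.

These conditions do not depend on the price of $l'_i$. Within a phase we keep the price fixed, so the class is constant and no toll is paid. For an index $i$ in the phase opened by $i_0$,
$$\delta_{i_0}+\dots+\delta_i=x_i-x'_{i_0}-\sum_{k=i_0+1}^{i}w_{a_k}\in(-2,1), \tag{3}$$
because $x_i$ and $x'_{i_0}$ have the same integer part and the sum of weights lies in $[0,1)$.

Each phase has a gear $h$ and a real *opening credit* $\mu$. Its price is $(h,\lfloor\mu/\theta_h\rfloor)$, of value $\lambda$. The first phase has $h=0$ and $\mu=2K\theta$, in agreement with the initial label. The *credit* at an index $i$ of the phase is
$$\mu_i=\mu+\frac{\lambda}{K}(\delta_{i_0}+\dots+\delta_i).$$

When an index $i$ opens the next phase, we put $\nu=\mu_{i-1}$ and choose the new gear as
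$$h'=\begin{cases}h+1&\text{if }\nu>6K\theta_h,\\h-1&\text{if }\nu<2K\theta_h\text{ and }h>0,\\h&\text{otherwise.}\end{cases}$$
Let $\chi=1$ if $a_i$ is a refill or $h'<h$, and $\chi=0$ otherwise. The new opening credit is
$$\mu'=\max\{2K\theta,\ \nu-6\theta_h\chi\}.$$

*Step 2: the new price and the toll.* We claim that every phase satisfies
$$(2K-6)\theta_h\le\mu\le6K\theta_h, \tag{4}$$
and that $\mu\ge(3K-3)\theta_h$ in a phase that follows a change of gear. The first phase satisfies (4). If a phase satisfies (4), then (3) gives
$$\mu-12\theta_h<\nu<\mu+6\theta_h.$$
There are three cases for the next phase.

- If $h'=h$, then (4) for $\mu'$ follows directly from the definitions of $h'$ and $\mu'$.
- If $h'=h+1$, then $(3K-3)\theta_{h'}\le\mu'\le(3K+3)\theta_{h'}$.
- If $h'=h-1$, then $(4K-48)\theta_{h'}\le\mu'\le4K\theta_{h'}$.

As $K\ge512$, the claim follows. In particular, $K\le\lfloor\mu/\theta_h\rfloor\le6K$, all credits are positive, and $\nu-6\theta_h\ge K\theta_h$.

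Since $\mu\ge2K\theta$, we also have $|\mu'-\mu|\le18\theta_h$. The values of the two prices therefore differ by at most $21\theta_h$. Hence the new price is a neighbor of the old one, provided that $h'\le L+1$, which is shown in Step 3.

Next we check that the toll paid on $a_i$ is exactly $\Delta_h\chi$. If $\chi=1$, a toll is due by definition. Suppose that $\chi=0$. If $h'>h$, or if $h'=h$ and (ii) holds, the class increases and no toll is due. In the remaining case $h'=h$, $\lfloor x'_i\rfloor=\lfloor x'_{i_0}\rfloor$, and (iii) holds. Then
$$\delta_{i_0}+\dots+\delta_{i-1}=x'_i-x'_{i_0}-\sum_{k=i_0+1}^{i}w_{a_k}<0.$$
Thus $\nu<\mu$ and $\mu'\le\mu$. It follows that $j$ does not increase, the class does not decrease, and again no toll is due.

*Step 3: the cost.* Consider the quantity $g+K\cdot(\text{credit})$ along the sequence $l'_0,l_0,l'_1,l_1,\dots$ The credit of $l_i$ is $\mu_i$. That of $l'_i$ is the opening credit if $i$ opens a phase, and $\mu_{i-1}$ otherwise.

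The quantity starts at $2K^2\theta$. By (2), it does not increase from $l'_i$ to $l_i$. From $l_{i-1}$ to $l'_i$, a toll $\Delta_h=6K\theta_h$ is exactly offset by the deduction of $6\theta_h$ from the credit, and taking the maximum in the definition of $\mu'$ adds at most $2K\theta$ to the credit. Hence both $l'_i$ and $l_i$ satisfy
$$g+K\cdot(\text{credit})\le c(p_i)+2K^2\theta\,(i+1)\le c(p_i)+\tfrac12. \tag{5}$$

Credits are positive, so $g'_i$ and $g_i$ are at most $c(p_i)+1/2$. Also $g'_i\ge0$ and $c(p_i)\le\ell C$, so (1) and (5) show that every opening credit satisfies
$$1\le\frac{\mu}{2K\theta}\le(2\ell C+1)(\ell+1)\le2^L. \tag{6}$$
Together with $\mu\ge K\theta_h$, this gives $h\le L+1$.

*Step 4: the load.* It remains to prove that
$$x'_i\le y_i+\varepsilon W-1. \tag{7}$$
This implies that $l'_i$ passes the test of line 9, and that $x_i\le y_i+\varepsilon W$.

We begin with two estimates. First, consider a complete phase, and let $\delta$ be the sum of its terms $\delta_k$. Then $\nu/\mu=1+\zeta$, where $\zeta=\lambda\delta/(K\mu)$. We have $1-1/K<\lambda/\mu\le1$ and $-2<\delta<1$, so $|\zeta|\le2/K$ and $\zeta\ge\delta/K-1/K^2$. Therefore
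$$K\ln(\nu/\mu)\ge K(\zeta-\zeta^2)\ge\delta-5/K.$$
Since $\nu-6\theta_h\ge K\theta_h$, we also have $K\ln\big(\nu/(\nu-6\theta_h)\big)\le6$. Thus
$$\delta\le K\ln(\mu'/\mu)+5/K+6\chi. \tag{8}$$

Second, after a change of gear the credit is at least $(3K-3)\theta_h$. It falls by at most $18\theta_h$ per phase, and it must fall below $2K\theta_h$ before the gear decreases. This takes at least $(K-3)/18\ge K/20$ phases. Hence, among any $N$ consecutive phases, at most $1+20N/K$ end with a decrease of gear.

Now let $e\le i$ be the last index such that $e=0$, or $a_e$ is a refill and $x'_e=0$. This index opens a phase. If $e=i$, then (7) is trivial, so assume that $e<i$. Among the arcs $a_{e+1},\dots,a_i$, let $R$ be the number of refills, $Q$ their total amount, and $S$ the total weight of the other arcs. Put $D=\delta_e+\dots+\delta_{i-1}$.

By the choice of $e$, no relaxed load is truncated at zero on these arcs, so $x'_i=D+S-(1+\varepsilon)Q$. On the other hand, $S-Q\le y_i\le W$, and every refill has amount at least $\varepsilon W\ge K$. Therefore
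$$x'_i\le y_i+D-\varepsilon Q,\qquad S\le W+Q,\qquad R\le Q/K. \tag{9}$$

Let $N$ be the number of indices in $\{e+1,\dots,i-1\}$ that open a phase. At most $R$ of them satisfy (i), and at most $S$ of the others satisfy (iii). To count those satisfying (ii), note that the integers $\lfloor x_e\rfloor,\dots,\lfloor x_{i-1}\rfloor$ start at 0 and end at no more than $2W$. They decrease only at refills, by at most $2Q+R$ in total, so they increase at most $2W+2Q+R$ times. By (9),
$$N\le3W+3Q+2R\le4(W+Q).$$

The indices $e,\dots,i-1$ form $N$ complete phases followed by an initial part of one more. We sum (8) over the complete phases. The logarithms telescope to at most $KL$ by (6), and the last part contributes less than 1 by (3). Using $KL=W/K\ge8$, we obtain
$$D+1\le2+KL+\frac{5N}K+6\Big(R+1+\frac{20N}K\Big)\le\frac{2W+6Q+500(W+Q)}K\le\varepsilon(W+Q).$$
Substituting in (9) proves (7) and completes the induction. □

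**Theorem 1.** *Suppose that the costs are integers in $[0,C]$ and that every refill has amount at least $\varepsilon W$. Algorithm 1 runs in $\mathcal O(m\varepsilon^{-3}L^2\log(mL/\varepsilon))$ time, where $L=\mathcal O(\log(2\ell C))$, and returns only $\varepsilon$-feasible paths. For every feasible path $p$ from $s$ with at most $\ell$ arcs, some returned path ends at the same node, costs at most $c(p)$, and has a final relaxed load that exceeds the final load of $p$ by at most $\varepsilon W$.*

**Proof.** The guarantee follows from Proposition 2, because a path of integer cost at most $c(p)+1/2$ has cost at most $c(p)$. There are at most $(L+2)(2W+1)(5K+1)=\mathcal O(K^3L^2)$ classes. By Proposition 1, each arc produces $\mathcal O(1)$ extensions per class. Storing $X$ in a binary heap gives the stated time. □

**Corollary 1.** *For the MCPPR, one can find in $\mathcal O(m\varepsilon^{-3}\log^3(nC/\varepsilon))$ time, simultaneously for every destination that is reachable by a feasible path, an $\varepsilon$-feasible path whose cost is at most the optimal value. The paths are represented by predecessor pointers.*

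**Proof.** Consider a feasible path. If two of its relays are at the same node, we may delete the part between them and keep one of the two. The same applies to a relay at $s$, where the path starts. We may also delete any cycle inside a segment. These operations preserve feasibility and increase neither $c$ nor $r$. They leave at most $n-1$ relay loops and at most $n$ segments of at most $n-1$ arcs each. Theorem 1 therefore applies with $\ell=n^2$. □

If the algorithm returns no path to $t$, the instance is infeasible. An infeasible instance may still have an $\varepsilon$-feasible path, which may then be returned.

## 3. The bicriteria minimum cost path problem with relays

The relay cost can be viewed as a second resource that is never replenished. We therefore first extend Theorem 1 to a fixed number $d$ of resources. Resource $k$ has its own bound $W_k$ and its own arc weights, each of which is non-negative or at most $-\varepsilon W_k$. A path is feasible, or $\varepsilon$-feasible, if it is so for every resource. The refills of different resources need not be related in any way.

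**Theorem 2.** *Let $d$ be fixed, and suppose that the costs are integers in $[0,C]$ and that every refill of resource $k$ has amount at least $\varepsilon W_k$. In $\mathcal O(m(\varepsilon^{-3}L^2)^d\log(mL/\varepsilon))$ time, where $L=\mathcal O(\log(2\ell C))$, one can compute a set of $\varepsilon$-feasible paths with the following property. For every feasible path $p$ from $s$ with at most $\ell$ arcs, some path of the set ends at the same node, costs at most $c(p)$, and for each $k$ has a final relaxed load that exceeds the final load of $p$ by at most $\varepsilon W_k$.*

**Proof.** Keep $K$ as in (1), divide $\theta$ by $d$, and take $L=\lceil\log_2(d(2\ell C+1)(\ell+1))\rceil$. Scale each resource so that its bound is $K^2L$.

A label now has one value $g$ and, for each resource $k$, a relaxed load $x^k$, a price of value $\lambda^k$, and a class
$$z^k=(h^k,\lfloor x^k\rfloor,-j^k,k).$$
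The last coordinate only breaks ties between resources. The class of the label is the list of these $d$ classes, and its key is $g+\sum_k\lambda^k(x^k-\lfloor x^k\rfloor)$. Initially $g=0$, all loads are 0 and all prices are $(0,2K)$. An extension chooses a neighboring price for every resource, and it is inserted if all its loads are within the relaxed bounds. Resource $k$ pays a toll equal to its old period if the arc is a refill for $k$ or if $z^k$ decreases. All tolls are added to $g$.

To define the rank of a label, sort its resources by decreasing class, and let the subscript $(\alpha)$ refer to the resource in position $\alpha$. The periods then satisfy $\Delta_{(1)}\ge\dots\ge\Delta_{(d)}$. Put
$$G_0=g,\qquad G_\alpha=G_{\alpha-1}+\lambda_{(\alpha)}\big(x_{(\alpha)}-\lfloor x_{(\alpha)}\rfloor\big),$$
so that $G_d$ is the key. Let $T_\alpha$ be the least multiple of $\Delta_{(\alpha)}$ that is strictly greater than $G_{\alpha-1}$. The rank is
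$$(T_1,z_{(1)},T_2,z_{(2)},\dots,T_d,z_{(d)},G_d).$$
We run Algorithm 1 with these definitions.

*Ranks do not decrease.* Let $l'$ be an extension of $l$. Let $\alpha$ be the first position such that $z'_{(\alpha)}\ne z_{(\alpha)}$ or the resource in position $\alpha$ of $l$ pays a toll. If there is no such position, all classes are unchanged and no load decreases, so no coordinate of the rank decreases.

Otherwise, each position before $\alpha$ holds the same resource in $l$ and $l'$, with the same class and a load that has not decreased. Hence each of $G_0,\dots,G_{\alpha-1}$ grows by at least the total toll, and none of $T_1,\dots,T_{\alpha-1}$ decreases. Two cases remain.

- If the resource in position $\alpha$ of $l$ pays a toll, then $T'_\alpha>G'_{\alpha-1}\ge G_{\alpha-1}+\Delta_{(\alpha)}\ge T_\alpha$.
- If it does not, its class has not decreased, and it occupies a position $\alpha$ or later in $l'$. Thus $z'_{(\alpha)}\ge z_{(\alpha)}$, and the inequality is strict by the choice of $\alpha$. Then $\Delta'_{(\alpha)}$ is a multiple of $\Delta_{(\alpha)}$, and so $T'_\alpha\ge T_\alpha$.

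In both cases the rank increases.

*Few labels are scanned.* Fix a class and a node. The labels scanned there have decreasing keys and non-decreasing ranks, so their vectors $(T_1,\dots,T_d)$ are distinct. Consider those that share $T_1,\dots,T_{\alpha-1}$, and let $\tau$ be the value of $T_\alpha$ for the first of them. Its key is less than $\tau+d\Delta_{(\alpha)}$, because $\lambda_{(\gamma)}\le\Delta_{(\alpha)}$ for all $\gamma\ge\alpha$. Each later one has $G_{\alpha-1}\le G_d<\tau+d\Delta_{(\alpha)}$, and therefore $\tau\le T_\alpha\le\tau+d\Delta_{(\alpha)}$. So $T_\alpha$ takes at most $d+1$ values, and at most $(d+1)^d$ labels are scanned for this class and node. There are $\mathcal O((K^3L^2)^d)$ classes, which gives the time bound.

*The cost is optimal.* We repeat the construction in the proof of Proposition 2, with separate phases, prices and credits for each resource. Inequality (2) becomes $g_i\le g'_i-\sum_k\lambda^k_i\delta^k_i$. Steps 1 and 2 do not use (2), so they apply unchanged to each resource. Step 3 gives
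$$g+K\sum_{k=1}^d(\text{credit of resource }k)\le c(p_i)+2dK^2\theta\,(i+1)\le c(p_i)+\tfrac12.$$
All credits are positive. This yields the bound on the cost and, for each resource, the bound $1\le\mu/(2K\theta)\le2^L$ of (6). Step 4 uses nothing else from Step 3, so it also applies to each resource. □

If the original weights and bounds are integers, an optimal path need not visit a node twice with the same vector of loads. We can then take $\ell=n\prod_k(W_k+1)$. Theorems 1 and 2 thus attain the optimal cost over all feasible paths, in time linear in $m$ up to a polynomial in $1/\varepsilon$ and the logarithms of $m$, $C$ and the $W_k$.

**Corollary 2.** *For the BMCPPR, one can compute in $\mathcal O(m\varepsilon^{-6}\log^6(nC/\varepsilon))$ time a set of $\mathcal O(\varepsilon^{-1}\log(nC))$ $\varepsilon$-feasible paths from $s$ to $t$ such that, for every feasible path $p$ from $s$ to $t$, some path $q$ of the set satisfies $c(q)\le c(p)$ and $r(q)\le(1+\varepsilon)r(p)$.*

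**Proof.** As in Corollary 1, we may assume that $p$ has at most $n^2$ arcs, including relay loops, and that $r(p)\le nC$. Give the relay loop at $v$ cost 0, weight $-W$ for the first resource, and weight $r_v$ for a second resource. All other arcs have second weight 0. Apply Theorem 2 with precision $\varepsilon/6$ and second bound $B$, for $B=1,2,4,\dots$ up to the first power of two that is at least $nC$.

For the least $B\ge r(p)$ we obtain a path $q$ with $c(q)\le c(p)$ and $r(q)\le r(p)+\varepsilon B/6$. If $r(p)=0$, then $B=1$ and $r(q)=0$ by integrality. Otherwise $B<2r(p)$, and so $r(q)\le(1+\varepsilon/3)r(p)$.

Finally, group the paths found according to the value of $r$, with one group for 0 and one for each interval between consecutive powers of $1+\varepsilon/3$. Keep a path of least $c$ in each group. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, the remaining paths have the required property. □

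## 4. Respecting the weight bound exactly

We return to the MCPPR and assume that the weights and $W$ are integers. The network is *undirected* if every arc has a reverse arc of the same cost and weight. In that case the slack can be moved from the weight to the cost.

**Theorem 3.** *In an undirected network with integer costs and weights, one can find a feasible path with $f(p)\le(1+\varepsilon)f^*$, or determine that no feasible path exists, in $\mathcal O(m\varepsilon^{-4}\log^4(nCW/\varepsilon))$ time.*

**Proof.** Delete the arcs of weight greater than $W$, multiply all costs by $n$, and put $\eta=1/\lceil12/\varepsilon\rceil$.

*A local search.* Let $U$ be a set of nodes, let $\Gamma\geq 1$, and give every node a *cap* of at most $W$. Join an artificial origin to $U$ by arcs of zero cost and weight. Run Algorithm 1 without relays and with the two criteria interchanged, so that $w$ is the objective and $c$ is a resource with bound $\Gamma$. Use precision $\eta$ and $\ell=n$, and store $M$ in a balanced search tree. Do not insert a label if its path has a weight greater than the cap of its last node. This search has three properties.

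(a) Every returned path starts in $U$, has cost at most $2\Gamma$, and has weight at most the cap of its last node.

(b) Let $p$ be a simple path from $U$ with $c(p)\le\Gamma$, each prefix of which has weight at most the cap of its last node. Then some returned path $q$ with the same last node as $p$ satisfies $w(q)\le w(p)$ and $c(q)\le c(p)+\eta\Gamma$.

(c) The time is $\mathcal O(\eta^{-3}\log^3(nW/\eta))$ times the sum of $|U|$ and the degrees of the nodes *reached*, that is, the nodes at which a label is scanned.

Properties (a) and (c) are immediate from the construction and Proposition 1. For (b), inequality (5) and integrality show that the path of $l'_i$ has weight at most $w(p_i)$. The caps therefore reject none of the labels used in Proposition 2.

*The caps.* Let $\Gamma$ range over the powers of two from 1 up to the first one that is at least $1+(n+1)nC$, and put $E_\Gamma=\{v:r_v\le\Gamma\}$. For each $\Gamma$, search from $E_\Gamma$ with all caps equal to $W$. Let $\omega_\Gamma(v)$ be the least weight of a returned path ending at $v$, or $\infty$ if there is none, and let $\pi_\Gamma(v)$ be the first node of such a path. This resembles the assignment of nodes to nearest terminals in [12]. All later searches with bound $\Gamma$ use the caps $W-\omega_\Gamma(v)$.

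Suppose that a simple path $p$ joins two nodes of $E_\Gamma$, with $c(p)\le\Gamma$ and $w(p)\le W$. For a node $v$ of $p$, apply (b) to the reverse of the part of $p$ after $v$. This shows that $\omega_\Gamma(v)$ is at most the weight of that part. Hence every prefix of $p$ respects the new caps.

*The main procedure.* We maintain values $F(v)$, initially 0 at $s$ and $\infty$ elsewhere. For each $\Gamma$ and each positive multiple $\tau$ of $\eta\Gamma$, the *batch* $(\Gamma,\tau)$ searches with bound $\Gamma$ from
$$U=\{u\in E_\Gamma:\ \tau-\eta\Gamma\le F(u)<\tau\}.$$
For each returned path $q$, with last node $v$, it sets $F(v)\leftarrow\min\{F(v),\,\tau+c(q)+r_v\}$.

Batches are run in non-decreasing order of $\tau$. A batch assigns no value below $\tau$, so all values below $\tau$ are final when it starts. Empty batches are skipped by keeping nodes and non-empty batches in one priority queue, with keys $F(u)$ and $\tau$ respectively. When a node leaves the queue, it is added to one batch for each $\Gamma\ge r_u$. By (a), every finite $F(v)$ is at least the cost of a feasible path from $s$ with a relay at its last node $v$, and this path can be recovered by pointers.

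We claim that the final values satisfy
$$F(v)\le F(u)+c(p)+r_v+4\eta\,\big(1+r_u+c(p)+r_v\big) \tag{10}$$
for every path $p$ from $u$ to $v$ with $w(p)\le W$. We may assume that $p$ is simple and that $F(u)$ is finite. Let $\Gamma$ be the least power of two that is at least $1+r_u+c(p)+r_v$. Node $u$ belongs to a batch $(\Gamma,\tau)$ with $\tau\le F(u)+\eta\Gamma$. The prefixes of $p$ respect the caps, so (b) gives $F(v)\le\tau+c(p)+\eta\Gamma+r_v$. This implies (10).

Summing (10) over the at most $n$ segments of an optimal path gives
$$F(t)\le f^*+4\eta(n+2f^*).$$
Because of the scaling, either $f^*\ge n$ or $f^*=0$. In the first case $F(t)\le(1+\varepsilon)f^*$. In the second case $F(t)<n$, so the path found has cost 0.

*The running time.* Suppose that $v$ is reached in batches $(\Gamma,\tau)$ and $(\Gamma,\tau')$, by paths from $u$ and $u'$ respectively. Both paths have weight at most $W-\omega_\Gamma(v)$. Combining them with the path that defines $\omega_\Gamma(v)$ gives a path from $u$ to $\pi_\Gamma(v)$ and a path from $\pi_\Gamma(v)$ to $u'$. Each has weight at most $W$ and cost at most $4\Gamma$, and all three end nodes belong to $E_\Gamma$.

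Two applications of (10) give $F(u')\le F(u)+2(5+28\eta)\Gamma\le F(u)+15\Gamma$, and so $\tau'\le\tau+16\Gamma$. Each node is therefore reached in $\mathcal O(1/\eta)$ batches for each of the $\mathcal O(\log(nC))$ values of $\Gamma$. The time bound follows from (c). □

In directed networks, respecting $W$ exactly is at least as hard as verifying many distances at once. The reduction uses staggered arc weights, as do the reductions to partially dynamic shortest paths in [15].

**Proposition 3.** *Consider a digraph with $n$ nodes, $m$ arcs and non-negative integer lengths, and triples $(u_k,v_k,b_k)$, $k=1,\dots,\rho$, where $u_k$ and $v_k$ are nodes and $b_k\geq 0$ is an integer. One can construct in linear time an MCPPR instance with $n+\rho+1$ nodes and $m+2\rho$ arcs that has a feasible path of cost 0 if and only if $\operatorname{dist}(u_k,v_k)\le b_k$ for every $k$.*

**Proof.** Let $\Lambda=1+\max_kb_k$ and $W=\rho\Lambda$, and use the lengths as weights. Add nodes $s_1,\dots,s_{\rho+1}$, with $s=s_1$ and $t=s_{\rho+1}$. For each $k$, add an arc $(s_k,u_k)$ of weight $(\rho-k)\Lambda$ and an arc $(v_k,s_{k+1})$ of weight $k\Lambda-b_k$. All arcs have cost 0. Relays cost 0 at the new nodes and 1 elsewhere.

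We may assume that a path of cost 0 has a relay at every visit to a new node. The least weight of a segment from $s_k$ to $s_{k'+1}$ is then
$$W+(k'-k)\Lambda+\operatorname{dist}(u_k,v_{k'})-b_{k'}.$$
This exceeds $W$ if $k'>k$. A feasible path of cost 0 must therefore contain a segment from $s_k$ to $s_{k+1}$ for every $k$. Such a segment is feasible for some choice of arcs exactly when $\operatorname{dist}(u_k,v_k)\le b_k$. □

Any algorithm that respects $W$ and has a finite approximation ratio recognizes the instances with $f^*=0$. Taking all $n^2$ pairs in Proposition 3 and using binary search, a near-linear algorithm of this kind would compute the diameter of any digraph with polynomially bounded integer lengths in $\tilde{\mathcal O}(n^2)$ time. We know of no such diameter algorithm. This is evidence that the slack in Corollary 1 is needed, but it is not an unconditional lower bound.

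## 5. Conclusions

Allowing each segment to exceed $W$ by a factor $1+\varepsilon$ makes the MCPPR solvable in near-linear time in directed networks with integer costs, with no loss in cost. The same labeling algorithm handles a fixed number of independently replenished resources and refills that are not too small, and it approximates the efficient set of the BMCPPR. In undirected networks with integer weights, the slack can be placed on the cost instead.

These results are theoretical. The constants are large and have not been optimized, and no computational experiments were carried out. Three questions remain open here. The first is whether the factor $\varepsilon^{-3}$ in Corollary 1 can be reduced to $\varepsilon^{-1}$, which with $\varepsilon=1/(W+1)$ would recover the exact bound of [10] up to logarithmic factors. The second is whether the dependence on $\log C$ can be removed. The third is whether arbitrarily small refills can be handled in near-linear time.
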